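# Completely Uncoupled Dynamics and Nash Equilibrium When Not Everyone Follows the Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely uncoupled dynamic, each player sees nothing but his own past actions and payoffs. This paper asks what such a rule can guarantee when only an unknown subset of the players adopts it and the others behave arbitrarily. We call the play *Nash consistent* if the adopters play a Nash equilibrium among themselves, with vanishing average error, against a common calibrated conjecture about the others.

We prove two main results.

1. One completely uncoupled rule is Nash consistent in every finite game without payoff ties, for every set of adopters and every behavior of the other players. It requires that payoffs be observed exactly and that the adopters start together. With $M$ action profiles, its average error after $T$ periods is $O(M\log M\log T/\sqrt T)$ with high probability. The dependence on $T$ is optimal up to the logarithm.

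2. If ties are allowed, no such rule exists, even approximately. This holds already for two adopters who know the game and one other player who ignores their play. With win-or-lose payoff noise, the impossibility holds on an open set of games.

## 1 Introduction

A player who follows a completely uncoupled rule does not observe the other players and does not know how many there are. Such players can nevertheless learn Nash equilibrium. Regret testing achieves this in two-player games (Foster and Young [9]) and in generic games with more players (Germano and Lugosi [10]). Trial and error learning does so for pure equilibria (Young [17]). Babichenko [3] studied how much memory, information and genericity these conclusions require.

These theorems assume that every player uses the prescribed rule. The assumption is hard to reconcile with the model: a player who cannot tell who else is in the game has little reason to trust that they all run his procedure. In the constructions of [3], for example, the players send messages through their payoffs, and one player who does something else can corrupt the messages.

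Regret minimization needs no such trust. A player can secure vanishing internal regret from his own payoffs, whatever the others do (see Blum and Mansour [4]). But a group of players who each do so is only guaranteed to satisfy the inequalities of correlated equilibrium.

Several papers consider players who depart from the rule. Conitzer and Sandholm [5] combine Nash convergence in self-play with best replies to stationary opponents, in a known game with observed actions. Kash, Friedman and Halpern [12] discuss a small share of deviants in large anonymous games. Tsuchiya, Ito and Luo [15] give regret bounds that degrade with the amount of deviation. Shah and Marden [14] study the effect of a deviant on completely uncoupled rules that seek efficient outcomes.

The closest positive result is that of Kakade and Foster [11], developed further by Foster and Hart [8]. Their players compute a common deterministic calibrated forecast of the action profile and reply to it. That argument adapts readily to a subset of adopters. It requires each adopter to observe the action profile and to know his own payoff function.

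This leaves three questions.

1. Can completely uncoupled players reach Nash equilibrium *among themselves*, whatever the remaining players do, without knowing who has adopted the rule?

2. Must this be slower than regret minimization by a single player?

3. Is genericity needed? Theorem 9 of [3] shows that it is needed for pure equilibria. The two games in its proof have a common mixed equilibrium, so the example does not settle the mixed case.

The answers are as follows.

1. They can, in every game without payoff ties, if they observe payoffs exactly and start together (Theorem 1). When the other players' behavior changes slowly, the adopters track an equilibrium against that actual behavior (Theorem 3).

2. The average error decreases as $T^{-1/2}$, up to a logarithm. This is the best possible rate even for one adopter (Theorem 1).

3. Genericity cannot be dropped, even for approximate mixed equilibria and time averages (Theorem 5). Nor can exact payoffs be replaced by win-or-lose draws (Theorem 7).

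The positive result starts from a remark in the proof of Theorem 11 of [3]: when there are no ties, a payoff that is unfamiliar to one player is unfamiliar to all. In fact the whole pattern of repetitions in the payoff sequence is common to the players. They can therefore make a common forecast of this pattern, although none of them knows how it decomposes into the actions of the others. We show that the forecast is forced to become nearly a product over the adopters, whoever they are. Each adopter can then read the value of each of his actions from it.

Three known tools are used: forecasting by a fixed point [11, 16], the inverse-gap response of Abe and Long [1] with the analysis of Foster and Rakhlin [7], and Hellinger tests against a convex set of distributions [13].

The negative result shows that two forecasters who see different data cannot be guaranteed to be cross-calibrated, in the sense of Feinberg and Stewart [6] adapted to two outcome sequences. If they could, each could predict the output of the other. We then construct, from independent copies of their outputs, a sequence that one of them must predict and cannot. The construction is a recursive tree process, in the terminology of Aldous and Bandyopadhyay [2].

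Section 2 gives the model. Section 3 treats generic games and Section 4 treats games with ties or noise. The main proofs are in Section 5.

## 2 The Model

### 2.1 The Game

The set of players is $N=\{1,\dots,n\}$. Player $i$ has a finite set $A^i$ of at least two actions and a payoff function $u^i:A\to[0,1]$, where $A=\prod_iA^i$. We put $M=|A|$. Payoffs are extended linearly to the set $\Delta(A)$ of distributions on $A$. The point mass at $a$ is $\mathbf 1_a$. Norms and distances are in $\ell_1$, and logarithms are natural.

Fix a nonempty $S\subseteq N$. Write $A^{-S}=\prod_{i\notin S}A^i$, which is a single point if $S=N$. Consider distributions of the form
$$q=x\otimes y,\qquad x=\bigotimes_{i\in S}x^i,\quad x^i\in\Delta(A^i),\quad y\in\Delta(A^{-S}).$$
The *regret* of such a distribution is
$$r(q)=\max_{i\in S}\ \max_{\alpha\in A^i}\ \big[u^i(\alpha,q^{-i})-u^i(q)\big].$$
We call $q$ an *$S$-equilibrium* if $r(q)=0$. This means that $x$ is a Nash equilibrium of the game among the members of $S$ when the others play $y$. The compact set of $S$-equilibria is denoted by $E_S$. In particular, $E_N$ is the set of Nash equilibria.

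### 2.2 The Dynamic Setup

The game is played in periods $t=1,2,\dots$, and $a(t)$ is the profile played in period $t$. After that period, player $i$ observes $a^i(t)$ and the exact value of $u^i(a(t))$. The empirical distribution of play is $\xi(T)=\frac1T\sum_{t\le T}\mathbf 1_{a(t)}$.

The members of $S$ are the *adopters*, and the other players are the *outsiders*. Let $x(t)$ be the product of the adopters' mixed actions in period $t$.

A *behavior of the outsiders* chooses $z(t)\in\Delta(A^{-S})$ in each period. The choice may depend on the game, on $S$, on the adopters' strategies, on all past play, and on the outsiders' own joint randomization. Given the past play and this randomization, $a(t)$ has law $x(t)\otimes z(t)$. Thus the outsiders may collude and adapt, but they do not see the adopters' current draws.

### 2.3 Strategy Mappings

A *completely uncoupled strategy* of player $i$ maps the list of his own past actions and payoffs to $\Delta(A^i)$. Following [3], a *completely uncoupled strategy mapping* assigns such a strategy to each action set. Each adopter uses the strategy assigned to his own action set. He is told neither $n$, nor $S$, nor his payoff function.

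The play is *Nash consistent for $S$* if there are *conjectures* $y(t)\in\Delta(A^{-S})$, each determined by the play before period $t$, such that $q(t)=x(t)\otimes y(t)$ almost surely satisfies
$$\frac1T\sum_{t\le T}r(q(t))\to0 \tag{1}$$
and
$$\frac1T\sum_{t\le T}w(q(t))\,\big(\mathbf 1_{a(t)}-q(t)\big)\to0\quad\text{for every continuous }w:\Delta(A)\to\mathbb R. \tag{2}$$

Condition (1) says that the adopters are nearly in equilibrium, given the conjecture, almost all the time. Condition (2) is calibration in the sense of [11]. It says that play in the periods when $q(t)$ is near a given value is distributed according to that value. The conjectures describe the play, and the adopters need not be able to state them.

To measure speed we use
$$\mathrm{Err}(T)=\sum_{t\le T}r(q(t))+\Big\|\sum_{t\le T}\big(\mathbf 1_{a(t)}-q(t)\big)\Big\|.$$

### 2.4 Genericity

The game has *no ties for $S$* if $u^i$ is injective on $A$ for every $i\in S$. Outside a finite union of hyperplanes, a game has no ties for any $S$. The property is therefore generic in the sense of [3].

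## 3 Generic Games

### 3.1 Infinite Memory Strategies

**Theorem 1.** *There are a completely uncoupled strategy mapping and an absolute constant $C$ with the following property. For every finite game, every nonempty set $S$ of adopters for which the game has no ties, and every behavior of the outsiders, the play is Nash consistent for $S$. Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Err}(T)\le C\sqrt T\,\big(M\log M\,\log(2T)+\log(1/\delta)\big)\qquad\text{for all }T\ge1.$$

The bound does not depend on how close distinct payoffs are to each other.

The order $\sqrt T$ cannot be improved. Take a $2\times2$ game with no ties and a completely mixed equilibrium. Let $S=\{1\}$, and let player 2 use his equilibrium mixed action independently in every period. Every strategy of player 1 has the same expected total payoff. By the central limit theorem, his best action in hindsight earns more than this by order $\sqrt T$ in expectation. His total regret with respect to any fixed action is at most $\mathrm{Err}(T)$.

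The theorem concerns information and the number of periods. The rule is not claimed to be computationally efficient, to select pure equilibria, or to settle on a single equilibrium.

The next lemma gives consequences that do not mention conjectures.

**Lemma 2.** *In any game, if the play is Nash consistent for $S$, then almost surely:*

*(a) $\operatorname{dist}(\xi(T),\operatorname{conv}E_S)\to0$;*

*(b) the average internal regret of every adopter vanishes;*

*(c) if $S=N$, then for every $\varepsilon>0$ the frequency of periods in which $x(t)$ is within $\varepsilon$ of a Nash equilibrium tends to $1$.*

**Proof.** The function $r$ is continuous and nonnegative on a compact set, and its zero set is $E_S$. So (1) implies that the average of $\operatorname{dist}(q(t),E_S)$ tends to zero. This gives (c). Together with (2) for $w=1$, it gives (a). The inequalities that express no internal regret for an adopter are linear and hold on $E_S$, so (a) implies (b). ∎

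Nash consistency thus contains both the usual guarantee for one learner and Nash convergence when everyone learns. For the intermediate cases, the same rule gives more when the outsiders do not move too fast.

**Theorem 3.** *Under the mapping and the assumptions of Theorem 1, almost surely,*
$$\frac1T\sum_{t\le T}\|z(t+1)-z(t)\|\to0\quad\Longrightarrow\quad\frac1T\sum_{t\le T}r\big(x(t)\otimes z(t)\big)\to0 .$$

This covers outsiders who use any learning rules whose mixed actions change by vanishing steps. Their behavior may react to the adopters and need not converge.

### 3.2 Finite Memory Strategies

**Corollary 4.** *For every $\varepsilon\in(0,1)$ and every $M_0$ there is a completely uncoupled mapping with the following properties. Its strategies store only a bounded counter and boundedly many own actions and payoffs. Under the assumptions of Theorem 1, if $M\le M_0$, there are conjectures for which $\limsup_T\mathrm{Err}(T)/T\le\varepsilon$ almost surely.*

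**Proof.** Restart the rule of Theorem 1 every $T_0$ periods. The quantity $\mathrm{Err}$ is subadditive over these blocks and is at most $3T_0$ on each. Apply Theorem 1 with $\delta=\varepsilon/6$. For large $T_0$, the conditional expectation of each block's contribution is at most $\varepsilon T_0$. The strong law for bounded martingale differences gives the claim. ∎

The rule uses only equalities between payoffs and their rounded values. On the classes of [3] in which distinct payoffs differ by more than a fixed amount, these strategies are therefore finite automata.

## 4 Non-generic Games

Let $\lambda=10^{-6}$, and let $D$ be the set of integer multiples of $\lambda$ in $[-1,1]$. In the game $\Gamma$, player 1 chooses $f\in D$, player 2 chooses $g\in D$, and player 3 chooses a pair of *targets* $(b,c)\in D^2$. The payoffs are
$$u^1=1-\tfrac14(f-b)^2,\qquad u^2=1-\tfrac14(g-c)^2,\qquad u^3=0 .$$
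Throughout this section $S=\{1,2\}$.

**Theorem 5.** *For every pair of completely uncoupled strategies of players 1 and 2 in $\Gamma$, player 3 has a behavior that does not depend on the play and gives*
$$\mathbb E\,\operatorname{dist}\big(\xi(T),\operatorname{conv}E_S\big)\ge10^{-6}\qquad\text{for every }T\ge1 .$$
*The two strategies may differ, may be designed for $\Gamma$, and may use unlimited memory and independent private randomization.*

By Lemma 2(a) and bounded convergence, we obtain the following.

**Corollary 6.** *No completely uncoupled mapping is Nash consistent in every three-player game, for every set of adopters and every behavior of the outsiders. This remains true if each adopter is told the game, his index and the set $S$.*

Games arbitrarily close to $\Gamma$ are covered by Theorem 1, so the obstacle lies in what the players observe. Noise restores it on a set of positive measure.

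**Theorem 7.** *Suppose that players 1 and 2 observe, in place of their payoffs, conditionally independent $\{0,1\}$-valued draws whose means are these payoffs. Then the conclusion of Theorem 5 holds for every game in some nonempty open set of three-player games.*

## 5 Proofs

**Proof of Theorem 1.** The letter $C$ denotes absolute constants. In period 1 each adopter randomizes uniformly, and $y(1)$ is uniform. The remaining periods are divided into *epochs* $\{L,\dots,2L-1\}$, for $L=2,4,8,\dots$. For a power of two $W$, a *$W$-window* is a set of periods of the form $\{lW,\dots,(l+1)W-1\}$, with period 0 omitted. If $W\le L$, these windows tile epoch $L$.

*Step 1: labels.* Each adopter numbers the distinct payoffs he receives as $1,2,3,\dots$, in order of first appearance. Since $u^i$ is injective, this also numbers the action profiles in order of first appearance. Hence all adopters assign the same number $o(t)$ to period $t$. We call it the *label*.

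Let $k(t)$ be the number of labels that appeared before period $t$. The period is *old* if $o(t)\le k(t)$, and *new* otherwise. There are at most $M$ new periods. For every label that has appeared, an adopter knows his own action and his own payoff.

A *forecast* for period $t$ is a strictly positive probability vector $p$ on $\{1,\dots,k(t)\}$.

*Step 2: the response to a forecast.* In epoch $L$, let $v^i$ be $u^i$ rounded down to a multiple of $1/L$. For $\alpha\in A^i$, let $\hat v(\alpha)$ be the $p$-weighted average of $v^i$ over the labels at which player $i$ played $\alpha$. Put $\hat v(\alpha)=0$ if there is no such label. The response of player $i$ is
$$x^i(\alpha)=\frac1{\mu+\sqrt L\,\big(\max_\beta\hat v(\beta)-\hat v(\alpha)\big)}, \tag{3}$$
where $\mu\in[1,|A^i|]$ is the unique number for which these probabilities sum to one. The response has full support and is continuous in $p$.

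*Step 3: the choice of the forecast.* A *model* $h$ for epoch $L$ consists of:

- integers $s\ge1$, $m_1,\dots,m_s\ge2$ and $m_0\ge1$, which define $A_h=[m_1]\times\dots\times[m_s]\times[m_0]$, where $[m]=\{1,\dots,m\}$;
- an ordering of $A_h$;
- functions $v^1,\dots,v^s:A_h\to\{0,1/L,\dots,1\}$.

The first $s$ coordinates stand for adopters, and the last stands for all the outsiders together. Give $h$ the weight
$$\pi(h)=\frac{2^{-(s+m_0+\dots+m_s)}}{|A_h|!\,(L+1)^{s|A_h|}}.$$
These weights sum to at most one.

Suppose that $k(t)\le|A_h|$. Identify label $o$ with the $o$-th element of $A_h$. A forecast $p$ then becomes a distribution on $A_h$ that vanishes after the first $k(t)$ elements. Let $x$ be the product of the $s$ responses (3), computed from the model. Write elements of $A_h$ as $(a',c)$ with $c\in[m_0]$, and define
$$\rho(c)=\sum_{a'}\sqrt{x(a')\,p(a',c)},\qquad R=\Big(\sum_c\rho(c)^2\Big)^{1/2},\qquad y(c)=\frac{\rho(c)^2}{R^2}. \tag{4}$$
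Here $R>0$, since $x$ has full support. Put $q_h(p)=x\otimes y$. This is a continuous function of $p$.

An *expert* supplies, for each $t$ and $k(t)$, a continuous map from forecasts to nonnegative vectors on $\{1,\dots,k(t)\}$ with sum at most one. Each model $h$ gives the experts listed below. They all output zero when $k(t)>|A_h|$.

- The *model expert* outputs the first $k(t)$ coordinates of $q_h(p)$. Its weight is $\pi(h)/4$.

- Enumerate the monomials in the coordinates of $\Delta(A_h)$ as $w_1=1,w_2,w_3,\dots$. A *testing expert* is specified by an index $j$, a power of two $W\le L$, and a sign vector $\epsilon_I\in\{-1,1\}^{A_h}$ for each $W$-window $I$ of the epoch. In a period of $I$, it outputs
$$o\ \longmapsto\ p(o)\Big(1+\frac{w_j(q_h(p))\,\big(\epsilon_I(o)-\langle\epsilon_I,p\rangle\big)}{4\sqrt W}\Big).$$
Its weight is $\pi(h)\,2^{-j}\,2^{-|A_h|L/W}/(4L)$.

There are at most $L$ values of $W$, so the total weight of all experts is at most $1/2$. In each epoch, let $p(t)$ be the forecasts that Lemma 8 gives for these experts. They depend only on the sequence of labels, so all adopters compute the same $p(t)$. Each adopter plays his response (3) to $p(t)$. This defines the strategy mapping.

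*Step 4: the conjectures.* Fix a play path. The *true model* $h^*$ of epoch $L$ has the adopters' action sets as its first coordinates and $A^{-S}$ as its last. Its functions are the adopters' rounded payoffs. It orders $A$ by first appearance along the path, with unplayed profiles last.

Under $h^*$, the responses computed in Step 3 are the adopters' actual mixed actions. We may therefore define $y(t)$ by
$$q(t)=q_{h^*}(p(t))=x(t)\otimes y(t).$$
From now on we regard $p(t)$ as a distribution on $A$. The ordering in $h^*$ depends on the future. However, $p(t)$ and $x(t)$ depend only on the play before $t$, and by (4) so does $y(t)$.

The number $\pi(h^*)$ does not depend on the path. Since $s\le\log_2M$ and $s+m_0+\dots+m_s\le3M$,
$$\log\big(1/\pi(h^*)\big)\le CM\log M\,\log(2L). \tag{5}$$

*Step 5: the bounds.* Put
$$H_t^2=\sum_{a\in A}\Big(\sqrt{p(t)(a)}-\sqrt{q(t)(a)}\Big)^2,\qquad \Lambda(L)=M\log M\,\log(2L)+\log(1/\delta).$$
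By Lemma 9, with probability at least $1-\delta$ every epoch satisfies
$$\sum_{t=L}^{2L-1}H_t^2\le C\Lambda(L). \tag{6}$$
Work on this event. By Lemma 10, the sum of $r(q(t))$ over epoch $L$ is at most $C\sqrt L\,\Lambda(L)$. By Lemma 11 with $W=L$, the sum of $w_j(q(t))(\mathbf 1_{a(t)}-q(t))$ over any initial part of the epoch has norm at most $C\sqrt L\,(\Lambda(L)+j)$.

The sum of $\sqrt L$ over the epochs with $L\le T$ is at most $4\sqrt T$. Hence, for all $T$ and $j$,
$$\sum_{t\le T}r(q(t))+\Big\|\sum_{t\le T}w_j(q(t))\big(\mathbf 1_{a(t)}-q(t)\big)\Big\|\le C\sqrt T\,\big(\Lambda(T)+j\big).$$
The case $j=1$ is the bound on $\mathrm{Err}(T)$. The same inequality gives (1), and it gives (2) for polynomials. Polynomials are uniformly dense in the continuous functions on $\Delta(A)$, so (2) holds in general. Neither the rule nor the conjectures depend on $\delta$, so (1) and (2) hold almost surely. ∎

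The first lemma is a form of defensive forecasting [16].

**Lemma 8.** *Consider countably many experts $e$, with maps $Q_{e,t}$ and positive weights $\pi_e$ of sum at most $1/2$. Forecasts $p(t)$ can be chosen, as functions of the past labels, so that the following holds. For every sequence of labels, every expert $e$ and every $T$ in the epoch,*
$$\prod_{\substack{L\le t\le T\\ t\text{ old}}}\frac{Q_{e,t}(p(t))(o(t))}{p(t)(o(t))}\le\frac1{\pi_e}.$$

**Proof.** Increase the first coordinate of each output until the output sums to one. This preserves continuity and can only increase the product. Add an expert that always outputs the uniform distribution, and give it the remaining weight.

We maintain weights $\pi_e(t)$ that sum to one, starting from the given weights. Let $\nu>0$ be the current weight of the uniform expert. The map
$$p\longmapsto\sum_e\pi_e(t)\,Q_{e,t}(p)$$
is continuous, because the series converges uniformly. It maps the compact convex set of forecasts with all coordinates at least $\nu/k(t)$ into itself. By Brouwer's theorem it has a fixed point there. Let $p(t)$ be the lexicographically first one.

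After a new period, leave the weights unchanged. After an old period, multiply $\pi_e(t)$ by $Q_{e,t}(p(t))(o(t))/p(t)(o(t))$. By the fixed point equation, the weights still sum to one. The uniform expert keeps a positive weight. The claim is the inequality $\pi_e(T+1)\le1$. ∎

**Lemma 9.** *With probability at least $1-\delta$, inequality (6) holds in every epoch.*

**Proof.** Fix a period and write $p,q,x,y$ for the corresponding objects. By (4),
$$\sum_a\sqrt{p(a)q(a)}=\sum_c\rho(c)\sqrt{y(c)}=R.$$
Thus $R=1-H_t^2/2$.

Put $Z_t=\sqrt{p(a(t))/q(a(t))}$ if $t$ is old, and $Z_t=1/L$ if $t$ is new. This is well defined, since $p(a)>0$ implies $q(a)>0$.

Condition on the past and on $a^{-S}(t)=c$. The adopters' profile still has law $x$. If $\rho(c)=0$, the period is certainly new. Otherwise, the old profiles contribute
$$\sum_{a'}x(a')\sqrt{\frac{p(a',c)}{x(a')\,y(c)}}=\frac{\rho(c)}{\sqrt{y(c)}}=R$$
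to the expectation of $Z_t$. This value does not depend on $c$. So, whatever the outsiders do,
$$\mathbb E[Z_t\mid\text{past}]\le R+\frac1L\le\exp\Big(\frac1L-\frac{H_t^2}2\Big).$$

With products and sums taken over the epoch, it follows that
$$\mathbb E\Big[\Big(\prod_tZ_t\Big)\exp\Big(\frac12\sum_tH_t^2\Big)\Big]\le \exp(1).$$
Apply Lemma 8 to the model expert of $h^*$, and recall that there are at most $M$ new periods. On every path this gives $\prod_tZ_t\ge L^{-M}\sqrt{\pi(h^*)/4}$. By Markov's inequality, with probability at least $1-\delta/L$,
$$\frac12\sum_tH_t^2\le1+M\log L+\frac12\log\frac4{\pi(h^*)}+\log\frac L\delta .$$
Now use (5), and sum the failure probabilities over $L=2,4,8,\dots$. ∎

**Lemma 10.** *In every period of epoch $L$, $\ r(q(t))\le2M/\sqrt L+2\sqrt L\,H_t^2$.*

**Proof.** Fix $i\in S$. Write $m=|A^i|$, $\gamma=\sqrt L$ and $x_\alpha=x^i(\alpha)$. Let
$$d_\alpha=v^i(\alpha,q^{-i})-\hat v(\alpha),\qquad h_\alpha^2=\sum_{a:\,a^i=\alpha}\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2 .$$
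By the definition of $\hat v$, we have $\sum_{a:\,a^i=\alpha}p(a)(v^i(a)-\hat v(\alpha))=0$. Therefore
$$x_\alpha|d_\alpha|=\Big|\sum_{a:\,a^i=\alpha}\big(q(a)-p(a)\big)\big(v^i(a)-\hat v(\alpha)\big)\Big|\le2h_\alpha\sqrt{x_\alpha}+h_\alpha^2 .$$
The last step uses $|q-p|\le2\sqrt q\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$ and the Cauchy–Schwarz inequality. Multiplying by $|d_\alpha|\le1$ gives
$$x_\alpha d_\alpha^2\le2h_\alpha\sqrt{x_\alpha}\,|d_\alpha|+h_\alpha^2\le\tfrac12x_\alpha d_\alpha^2+3h_\alpha^2 .$$
Hence $\sum_\alpha x_\alpha d_\alpha^2\le6H_t^2$.

Fix an action $\beta$. By (3), the quantity $\hat v(\alpha)+1/(\gamma x_\alpha)$ does not depend on $\alpha$. So
$$\hat v(\beta)-\sum_\alpha x_\alpha\hat v(\alpha)=\frac m\gamma-\frac1{\gamma x_\beta}.$$
Put $\bar d=\sum_\alpha x_\alpha d_\alpha$. The inequality of arithmetic and geometric means gives
$$d_\beta-\bar d\le\frac1{\gamma x_\beta}+\frac\gamma4x_\beta(d_\beta-\bar d)^2\le\frac1{\gamma x_\beta}+\frac\gamma4\sum_\alpha x_\alpha d_\alpha^2 .$$
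Adding the last two displays yields $v^i(\beta,q^{-i})-v^i(q)\le m/\gamma+\frac32\gamma H_t^2$. Replacing $v^i$ by $u^i$ adds at most $1/L$. ∎

**Lemma 11.** *Suppose that (6) holds. For every $j$, every power of two $W\le L$ and every $T$ in epoch $L$,*
$$\sum_I\Big\|\sum_{t\in I,\ t\le T}w_j(q(t))\big(\mathbf 1_{a(t)}-q(t)\big)\Big\|\le C\Big(\frac{ML}{\sqrt W}+\sqrt L\,\big(\Lambda(L)+j\big)\Big),$$
*where $I$ ranges over the $W$-windows of the epoch.*

**Proof.** Let $\epsilon_I$ be the vector of signs of the inner sum for $I$, with sign $1$ at zero coordinates. For $t\in I$ put
$$X_t=w_j(q(t))\big(\epsilon_I(a(t))-\langle\epsilon_I,p(t)\rangle\big)\in[-2,2].$$
All sums below are over $L\le t\le T$. The left side of the claim differs from $\sum_tX_t$ by at most
$$\sum_t\|p(t)-q(t)\|\le2\sum_tH_t\le C\sqrt{L\Lambda(L)}.$$
The new periods contribute at most $2M$ to $\sum_tX_t$.

Let $\eta=1/(4\sqrt W)$. Apply Lemma 8 to the testing expert specified by $h^*$, $j$, $W$ and these signs. The lemma holds for all experts on every path, so the signs may depend on the path. With (5), it gives
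$$\sum_{t\text{ old}}\log(1+\eta X_t)\le C\Lambda(L)+j+ML/W .$$
Since $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$,
$$\sum_{t\text{ old}}X_t\le4\sqrt W\,\big(C\Lambda(L)+j+ML/W\big)+L/\sqrt W .$$
Adding these estimates and using $W\le L$ proves the lemma. ∎

**Proof of Theorem 3.** Fix a power of two $W$. Sum Lemma 11 over the epochs with $W\le L\le T$, whose lengths add up to at most $2T$. Since $\delta$ is arbitrary, almost surely, for every $j$,
$$\limsup_T\frac1T\sum_I\Big\|\sum_{t\in I,\ t\le T}w_j(q(t))\big(\mathbf 1_{a(t)}-q(t)\big)\Big\|\le\frac{CM}{\sqrt W}, \tag{7}$$
where $I$ now ranges over all $W$-windows.

Fix $c\in A^{-S}$. Write $y_t=y(t)(c)$ and $z_t=z(t)(c)$, and let $J_t$ be the indicator of $a^{-S}(t)=c$. Then $y_t$ is a sum of at most $M$ coordinates of $q(t)$, and $J_t-y_t$ is the sum of the same coordinates of $\mathbf 1_{a(t)}-q(t)$.

Let $\bar z_t$ be the value of $z_t$ at the first period of the window containing $t$. It lies in $[0,1]$ and is constant on each window. Applying (7) to the monomials of degree zero and one gives
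$$\limsup_T\Big|\frac1T\sum_{t\le T}(\bar z_t-y_t)(J_t-y_t)\Big|\le\frac{CM^2}{\sqrt W}.$$

On a path where the outsiders' average variation vanishes, the average of $|z_t-\bar z_t|$ tends to zero for each fixed $W$. So we may replace $\bar z_t$ by $z_t$ and then let $W\to\infty$. Thus the average of $(z_t-y_t)(J_t-y_t)$ tends to zero. Now
$$(z_t-y_t)^2=(z_t-y_t)(J_t-y_t)-(z_t-y_t)(J_t-z_t).$$
The last term is a bounded martingale difference, so its average vanishes almost surely. Hence the average of $\|z(t)-y(t)\|$ tends to zero. Finally, $|r(x\otimes z)-r(x\otimes y)|\le\|z-y\|$, and (1) completes the proof. ∎

**Proof of Theorem 5.** *Step 1: bias.* For a distribution $\xi$ of $(f,g,b,c)$, define
$$B(\xi)=\max_{\psi:D^2\to[-1,1]}\ \max\Big\{\big|\mathbb E_\xi\,\psi(f,g)(b-f)\big|,\ \big|\mathbb E_\xi\,\psi(f,g)(c-g)\big|\Big\}.$$
In an $S$-equilibrium, the targets are independent of $(f,g)$. Every action that a player uses is a point of $D$ nearest to the mean of his target. Hence $B\le\lambda$ on $E_S$. The function $B$ is convex and $2$-Lipschitz, so
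$$B(\xi)\le\lambda+2\operatorname{dist}(\xi,\operatorname{conv}E_S). \tag{8}$$
It suffices to construct a behavior of player 3 for which
$$\mathbb E\,B(\xi(T))\ge5\lambda\qquad\text{for all }T. \tag{9}$$

*Step 2: the target sequences.* For a fixed sequence $b=(b_1,b_2,\dots)$ in $D$, let $f_t[b]$ be the random action of player 1 in period $t$ when his targets are $b$. Its law depends only on $b_1,\dots,b_{t-1}$. Define $g_t[c]$ in the same way for player 2. When player 3 plays a fixed pair of sequences $(b,c)$, the processes $f[b]$ and $g[c]$ are independent. We write $\mathbb E_1$ and $\mathbb E_2$ for expectations over the two players' own randomizations.

Let $\lfloor\cdot\rceil$ denote rounding to a nearest point of $D$, with a fixed rule for ties. Put $\chi_\theta(\zeta)=1$ if $|\zeta|>\theta$, and $\chi_\theta(\zeta)=-1$ otherwise.

Attach to each node of the infinite rooted binary tree a uniform sign $\sigma\in\{-1,1\}$ and a uniform threshold $\theta\in[1/4,3/4]$, all independent. At every node define three sequences by
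$$G_t=\mathbb E_2\,g_t[c],\qquad b_t=\Big\lfloor\frac{G'_t+G''_t}2\Big\rceil,\qquad c_t=\big\lfloor\sigma\,\mathbb E_1\,\chi_\theta(f_t[b])\big\rceil. \tag{10}$$
Here primes refer to the node's two children.

This is a definition by induction on $t$, carried out at all nodes together. Indeed, $G_t$ and $c_t$ use only earlier terms, and $b_t$ uses the children's values of $G_t$.

From now on, unprimed symbols refer to the root. We use two properties.

(i) The two subtrees are independent copies of the whole tree, and they are independent of $(\sigma,\theta)$.

(ii) For each $l\ge1$, the terms $c_1,\dots,c_l$ are functions of $\sigma$, $\theta$ and the first $l-1$ terms of $c'$ and $c''$.

Before play begins, player 3 draws the tree and tosses a fair coin. According to the coin, he plays either the pair of sequences $(b,c')$ or the pair $(b,c)$. Fix $T$, and let $\kappa_1$ and $\kappa_2$ be the expectations of $B(\xi(T))$ in these two cases.

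*Step 3: small bias forces accurate prediction.* Put
$$U_t=\mathbb E\,(b_t-f_t[b])^2,\qquad V_t=\mathbb E\,(c_t-g_t[c])^2 .$$
Expand $(b_t-f_t)^2=b_t(b_t-f_t)-f_t(b_t-f_t)$ and substitute (10) for the first factor $b_t$. By the symmetry of the two children,
$$U_t\le\mathbb E\big[G'_t\,(b_t-f_t[b])\big]-\mathbb E\big[f_t[b]\,(b_t-f_t[b])\big]+2\lambda .$$
Given the tree, the two players act independently in the play against $(b,c')$. So $G'_t$ may be replaced by $g_t[c']$ in the first term. Average over $t\le T$, and use the tests $\psi=g$ and $\psi=f$. This gives
$$\frac1T\sum_{t\le T}U_t\le2\kappa_1+2\lambda .$$

In the same way, in the play against $(b,c)$,
$$V_t\le\mathbb E\big[\sigma\chi_\theta(f_t[b])\,(c_t-g_t[c])\big]-\mathbb E\big[g_t[c]\,(c_t-g_t[c])\big]+2\lambda .$$
Use the tests $\psi=\sigma\chi_\theta(f)$ and $\psi=g$. The first depends on the tree, which is allowed because $B$ is a maximum over all tests. We get $\frac1T\sum_{t\le T}V_t\le2\kappa_2+2\lambda$. Altogether,
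$$\frac1T\sum_{t\le T}(U_t+V_t)\le4\,\mathbb E\,B(\xi(T))+4\lambda. \tag{11}$$

*Step 4: accurate prediction fails in every period.* We claim that $U_t+V_t>200^{-2}=25\lambda$ for every $t$. With (11), this proves (9).

Suppose instead that $U_t+V_t\le200^{-2}$ for some $t$, and fix that $t$. Put
$$Y=\sigma\chi_\theta(b_t)\in\{-1,1\},$$
and let $Y'$ and $Y''$ be the corresponding variables at the two children.

The threshold $\theta$ has density $2$ and is independent of $(b,f[b])$. Hence $\chi_\theta(f_t[b])\ne\chi_\theta(b_t)$ with probability at most $2\sqrt{U_t}$. By (10),
$$\mathbb E|c_t-Y|\le\lambda+4\sqrt{U_t}.$$
Jensen's inequality gives $\mathbb E|G_t-c_t|\le\sqrt{V_t}$. Therefore
$$\mathbb E|G_t-Y|\le\lambda+\tfrac1{40}. \tag{12}$$

The same estimate holds at the children, so
$$\mathbb E\Big|b_t-\frac{Y'+Y''}2\Big|\le2\lambda+\tfrac1{40}.$$
Whenever this absolute value is below $1/4$, we have $\chi_\theta(b_t)=Y'Y''$. Indeed, in that case $|b_t|>3/4$ if $Y'=Y''$, and $|b_t|<1/4$ otherwise. By Markov's inequality,
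$$\mathbb E|Y-\sigma Y'Y''|\le8\big(2\lambda+\tfrac1{40}\big)<\tfrac14. \tag{13}$$

Now measure how well $Y$ can be predicted from the first $l$ terms of $c$:
$$P_l=\mathbb E\,\big|\,\mathbb E[Y\mid c_1,\dots,c_l]\,\big| .$$
Since $\sigma$ is independent of $(\theta,b_t)$, we have $P_0=0$. For $l\ge1$, let $\mathcal G$ be the $\sigma$-field generated by the root's sign and threshold and by the first $l-1$ terms of $c'$ and $c''$. By (ii), (13) and (i), in that order,
$$P_l\le\mathbb E\,\big|\mathbb E[Y\mid\mathcal G]\big|\le\mathbb E\,\big|\mathbb E[\sigma Y'Y''\mid\mathcal G]\big|+\tfrac14=P_{l-1}^2+\tfrac14 .$$
By induction, $P_l\le1/2$ for every $l$.

On the other hand, $G_t\in[-1,1]$ is a function of $c_1,\dots,c_{t-1}$. So by (12),
$$P_{t-1}\ge\mathbb E[G_tY]=1-\mathbb E|G_t-Y|>\tfrac12 .$$
This contradiction proves the claim. The theorem follows from (8) and (9). ∎

**Proof of Theorem 7.** For $i=1,2$, put $\bar u^i=\frac14+\frac12u^i$, where $u^i$ is the payoff in $\Gamma$. Let $\eta=\lambda^2/50$.

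Players 1 and 2 keep the action set $D$. An action of player 3 is now a triple $(b,c,\omega)$, where $\omega=(\omega^1,\omega^2)$ is any map from $D^2$ to $\{-1,1\}^2$. Define a game $v_0$ by
$$v_0^i=\bar u^i(f,g,b,c)+\eta\,\omega^i(f,g)\quad(i=1,2),\qquad v_0^3=\tfrac12 .$$
We show that every game $v$ close enough to $v_0$ has the required property.

Fix $(b,c)$. For each $(f,g)$, describe the law of the two draws $(X^1,X^2)$ by the affine coordinates
$$\mathbb E X^1-\bar u^1,\qquad \mathbb E X^2-\bar u^2,\qquad \mathbb E\,(X^1-\bar u^1)(X^2-\bar u^2).$$
The origin corresponds to independent draws with means $\bar u^1$ and $\bar u^2$.

In $v_0$, the four values of $\omega(f,g)$ give the points $(\eta\omega^1,\eta\omega^2,\eta^2\omega^1\omega^2)$. These are the vertices of a nondegenerate tetrahedron centered at the origin. Taking all $(f,g)$ together, the maps $\omega$ give all the vertices of a product of such tetrahedra. The origin is interior to this product, so it stays in the convex hull when the vertices move slightly.

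Consequently, in every $v$ near $v_0$ and for every $(b,c)$, player 3 has a lottery over $\omega$ with the following effect. For every $(f,g)$, the two draws are independent and have means $\bar u^1$ and $\bar u^2$.

Take any strategies of players 1 and 2 in $v$. They define strategies in $\Gamma$: each player privately draws a bit with mean $\frac14+\frac12u^i$ and feeds it to his given strategy. Take the target sequences constructed for these strategies in the proof of Theorem 5. In $v$, let player 3 play those targets, with the corresponding lottery over $\omega$ drawn afresh in each period. The process $(f_t,g_t,b_t,c_t)$ has the same law as in $\Gamma$, so (9) holds.

It remains to check (8) for $v$. We may assume that every payoff of $v$ is within $\eta$ of its value in $v_0$. An action $f$ used in an $S$-equilibrium of $v$ is then a $4\eta$-best reply for $\bar u^1=\frac34-\frac18(f-b)^2$. If $\bar b$ is the mean target, this gives
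$$(f-\bar b)^2\le\lambda^2/4+32\eta<\lambda^2 .$$
The same holds for player 2. Hence $B\le\lambda$ on the $S$-equilibria of $v$, and (8) follows as before. ∎
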